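# Size-Independent Tracking in Distributed Time-Varying Optimization: Dual-Regularized ADMM Is Optimal, and Exact Linear Methods Fail

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what accuracy can be guaranteed in distributed time-varying optimization if the guarantee must not deteriorate with the size of the network. We assume strongly convex costs, bounded gradient drift and bounded multipliers. For fast sampling, the best such guarantee is of order $\sqrt{T_s/K}$, where $T_s$ is the sampling period and $K$ is the number of communication rounds per period. The dual-regularized ADMM of Bastianello, Simonetto and Carli attains it, within a factor 14 of a lower bound for all deterministic algorithms. In contrast, every linear method that is exact on static problems has unbounded worst-case root-mean-square error on growing rings. This holds for every condition number above one, for any number of messages and gradient evaluations, and even if the optimizer never moves. For unregularized ADMM the error grows at least as a power of the network size, however its parameters are tuned.

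## I. Introduction

We consider $N$ nodes that communicate over a connected graph in order to follow

$$\bar x^*(t)=\arg\min_{y\in\mathbb R^n}\sum_{i=1}^N f_i(y;t).\tag{1}$$

Node $i$ observes its $\mu$-strongly convex, $L$-smooth cost at the times $t_k=kT_s$. There are $K$ communication rounds between consecutive observations.

Bastianello, Simonetto and Carli [1] solve (1) with a prediction-correction ADMM whose dual is regularized. They assume a bound $C_0$ on the drift of the gradients and a bound $C$ on the multipliers. The only graph parameter displayed in their contraction estimates is the maximum degree $d$. However, their error bound requires many correction steps, and it does not vanish as $T_s\to0$. In their simulations, the biased method outperforms an exact one.

These observations suggest a question: *under these assumptions, what is the best tracking error that can be guaranteed on networks of every size, and which methods achieve it?*

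The closest analyses do not answer it. The bounds for unregularized ADMM in [2], [3], and those for gradient methods in [4], [5], deteriorate as the spectral gap closes. Yuan, Xu and Ling [4] identify regimes in which diffusion is preferable to gradient tracking, but they do so by comparing upper bounds and by simulation. Dual perturbations are used in [6] to obtain linear convergence of an online ADMM. Size-dependent limitations of local linear feedback are known for consensus driven by noise [7], [8].

Our contributions are the following.

- With an explicit regularization and any $K\ge1$, the dual-regularized ADMM has asymptotic error at most
$$\mathcal E_*:=\frac1\mu\sqrt{\frac{\sqrt d\,C\,C_0T_s}{K}}\tag{2}$$
on every graph of maximum degree at most $d$. For fast sampling, no deterministic algorithm guarantees less than $\mathcal E_*/14$ on all these graphs.
- If $L>\mu$, no exact linear method has any finite size-independent guarantee. This covers ADMM, dual decomposition, EXTRA and gradient tracking, with or without Taylor prediction.
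- On a ring, unregularized ADMM has worst-case error at least $cN^\gamma$ with $\gamma>0$, even if its penalty and relaxation depend on $N$.

The last two results adapt ideas from parabolic equations. The first is a network analogue of the failure of maximal regularity in the supremum norm (Baillon's theorem, see [9]). The second uses coefficients that oscillate on successively finer scales, as in [10], [11].

**Notation.** We write $|\cdot|$ for the Euclidean norm. For vectors stacked over nodes or edges, $\|v\|=|v|/\sqrt N$, and $\langle\cdot,\cdot\rangle$ is the corresponding inner product. Errors are therefore root-mean-square errors per node. We set $f(x;t)=\sum_if_i(x_i;t)$, $x^*=\mathbf 1\otimes\bar x^*$ and $V=C_0T_s$. On the ring $\mathbb Z/N\mathbb Z$, the mode $e_\theta$ has entries $\exp(\sqrt{-1}\,\theta i)$. All lower bounds use $n=1$.

## II. The Regularized ADMM

### A. Consensus problem formulation

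As in [1], each edge carries two variables, indexed by $ij$ and $ji$. Define $(Ax)_{ij}=x_i$, $(Pz)_{ij}=z_{ji}$, and the orthogonal projector $\Pi=(I+P)/2$. A dual solution is a vector $w^*(t)$ with

$$\Pi w^*=0,\qquad A^\top w^*=\nabla f(x^*;t).\tag{3}$$

Thus $w^*$ is a flow on the graph whose divergence is the vector of optimal gradients.

**Assumption 1.** For given $C_0,C>0$:

1. Each $f_i(\cdot;t)$ is $\mu$-strongly convex and $L$-smooth.
2. $|\nabla f_i(y;t)-\nabla f_i(y;t')|\le C_0|t-t'|$ for all $i,y,t,t'$.
3. For each $t$, (3) has a solution with $\|w^*(t)\|\le C$.

These are the assumptions of [1], with the multiplier bound normalized per node. The *worst-case error* $\mathcal E$ of a method on a graph is the supremum of $\limsup_k\|x_k-x^*(t_k)\|$ over all costs that satisfy Assumption 1.

We give a node of degree $d_i<d$ another $d-d_i$ private variables, which act as loops fixed by $P$. Then $A^\top A=dI$. This requires no communication, leaves (3) unchanged, and changes nothing on $d$-regular graphs.

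### B. Dual-regularized iteration

Let $\epsilon,\rho>0$ and $\delta=1/(1+\epsilon\rho)$. One iteration maps $z$ to $z^+$ by solving

$$\nabla f(x;t_k)=A^\top w,\qquad w=\delta(z-\rho Ax),\qquad z^+=P(z-2w).\tag{4}$$

This is the form derived in [1, Appendix D]. It uses one local minimization and one communication round.

At time $t_k$ the nodes perform $N_C\ge1$ *correction* iterations and output the last primal iterate as $x_k$. They then perform $N_P\ge0$ *prediction* iterations. In these, $\nabla f$ is replaced by its first-order Taylor expansion around $(x_k,t_k)$, evaluated at time $t_{k+1}$. Thus $K=N_C+N_P$. Initially $z=0$.

In (4), $w$ is the proximal point, with parameter $\rho$, of $f^\star(A^\top\cdot)+\frac\epsilon2|\cdot|^2$ at $z$. This function is $\epsilon$-strongly convex and $(\epsilon+d/\mu)$-smooth. By [12, Theorem 1], the reflected proximal map of an $a$-strongly convex, $b$-smooth function has Lipschitz constant $\max\{\frac{\rho b-1}{\rho b+1},\frac{1-\rho a}{1+\rho a}\}$.

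In Sections II and III we take the penalty considered in [1], and set

$$\rho=\big(\epsilon(\epsilon+d/\mu)\big)^{-1/2},\qquad\beta=\epsilon\rho,\qquad\text{so that}\quad1-\beta^2=\frac{\rho^2\epsilon d}{\mu}.\tag{5}$$

The map $z\mapsto z^+$ is then a contraction with factor $\lambda=(1-\beta)/(1+\beta)$. Applying $\Pi$ and $I-\Pi$ to $z=P(z-2w)$ shows that its fixed point satisfies

$$\Pi w_\epsilon=0,\qquad(I-\Pi)Ax_\epsilon=-\epsilon w_\epsilon,\qquad z_\epsilon=w_\epsilon+\rho\Pi Ax_\epsilon.\tag{6}$$

The following estimate is standard for regularized multipliers, see [13].

**Lemma 1 (Regularization error).** Under Assumption 1, $\|x_\epsilon-x^*\|\le\frac C2\sqrt{\epsilon/\mu}$.

*Proof.* Strong convexity, (3) and (6) give

$$\mu\|x_\epsilon-x^*\|^2\le\langle A(x_\epsilon-x^*),w_\epsilon-w^*\rangle=\epsilon\langle w_\epsilon,w^*-w_\epsilon\rangle\le\tfrac\epsilon4\|w^*\|^2.\qquad\blacksquare$$

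## III. Optimal Size-Independent Tracking

### A. Convergence analysis

**Lemma 2 (Drift of the fixed point).** Under Assumption 1, $\|z_\epsilon(t_{k+1})-z_\epsilon(t_k)\|\le\rho\sqrt d\,V/\mu$.

*Proof.* Let $\Delta x,\Delta w,\Delta z$ be the changes of the fixed point. By (6), $\langle\Delta x,A^\top\Delta w\rangle=-\epsilon\|\Delta w\|^2$. Strong convexity and the drift bound therefore give

$$\mu\|\Delta x\|^2+\epsilon\|\Delta w\|^2\le V\|\Delta x\|.$$

In particular $\|\Delta x\|\le V/\mu$, so the left side is at most $V^2/\mu$. By (5) and (6),

$$\|\Delta z\|^2=\|\Delta w\|^2+\rho^2\big(d\|\Delta x\|^2-\epsilon^2\|\Delta w\|^2\big)=\frac{\rho^2d}{\mu}\big(\mu\|\Delta x\|^2+\epsilon\|\Delta w\|^2\big).\qquad\blacksquare$$

**Proposition 1 (Tracking error).** Let $N_P=0$ and $N_C=K\ge1$, and choose $\rho$ as in (5). On every connected graph of maximum degree at most $d$,

$$\mathcal E\le\frac C2\sqrt{\frac\epsilon\mu}+\frac{V}{2\mu K}\sqrt{\frac d{\mu\epsilon}}.\tag{7}$$

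For $\epsilon=\sqrt d\,V/(\mu KC)$, the right side equals $\mathcal E_*$.

*Proof.* Let $r_k$ be the distance from $z$ to $z_\epsilon(t_k)$ at the start of period $k$. By Lemma 2, $r_{k+1}\le\lambda^Kr_k+\rho\sqrt d\,V/\mu$.

The primal iterate solves $\nabla f(x)+\rho\delta d\,x=\delta A^\top z$. It is therefore Lipschitz in $z$, with constant

$$\frac{\sqrt d}{\mu(1+\beta)+\rho d}=\frac{1-\beta}{\rho\sqrt d}.$$

The output is computed after $K-1$ updates of $z$. Since $1-\lambda^K\ge K(1-\lambda)\lambda^{K-1}$,

$$\limsup_k\|x_k-x_\epsilon(t_k)\|\le\frac{(1-\beta)\lambda^{K-1}V}{\mu(1-\lambda^K)}\le\frac{(1-\beta^2)V}{2\mu K\beta}.$$

Finally, $(1-\beta^2)/\beta\le\sqrt{1-\beta^2}/\beta=\sqrt{d/(\mu\epsilon)}$. Adding the bound of Lemma 1 proves (7). $\blacksquare$

**Remark 1.** Connectivity enters only through the flow that the data require. Suppose that we know only $\|\nabla f(x^*;t)\|\le B$, and let $\lambda_2$ be the algebraic connectivity. The least-norm flow allows $C=B\sqrt{2/\lambda_2}$, and hence

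$$\mathcal E\le\mu^{-1}(2d/\lambda_2)^{1/4}\sqrt{BV/K}.$$

Optimizing the step in the diffusion bound [4, Eq. (15)] gives the inverse gap to the power $1/2$ instead. That bound also depends on $L$, although it restricts only the drift of the optimizer.

### B. Communication complexity

We now allow any deterministic algorithm, with unlimited computation and message size and full knowledge of the graph. During period $k$, node $i$ knows $f_i(\cdot;t)$ for all $t\le t_k$. It takes part in $K$ communication rounds and outputs $x_{i,k}$. The proof uses the finite speed of information, as in the static lower bounds of [14].

**Proposition 2 (Optimality).** Let $d\ge2$ and $KV\le C\sqrt{d/3}$. There is a graph of maximum degree at most $d$ on which every such algorithm has $\mathcal E\ge\mathcal E_*/14$.

*Proof.* Put

$$m=\lfloor d/2\rfloor\ge d/3,\qquad H=\Big\lfloor\sqrt{C\sqrt m/(KV)}\Big\rfloor\ge1,\qquad R=HK.$$

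Take $3R$ layers of $m$ nodes, and join consecutive layers completely. Let the gradient be $\mu y-b(t)$ in the last $R$ layers and $\mu y$ elsewhere, where $|b|\le HV$. Then $\bar x^*=b/(3\mu)$.

The required flow between consecutive layers is at most $2Rm|b|/3$. Spreading it evenly over their $m^2$ edges gives $\|w^*\|\le R|b|/\sqrt m\le C$.

Starting from $b(t_k)=0$, let $b$ move linearly to $\pm HV$ at time $t_{k+H}$. The sign is first observed in period $k+1$, and it travels at most $R$ edges by the end of period $k+H$. The outputs of the first $R$ layers in that period are thus the same for both signs. For one sign, the error is at least

$$\frac{HV}{3\sqrt3\,\mu}\ge\frac{3^{-1/4}}{6\sqrt3}\,\mathcal E_*\ge\frac{\mathcal E_*}{14}.$$

Return $b$ to zero at the same speed and repeat. $\blacksquare$

In particular, under Assumption 1 no prediction scheme improves (2) by more than a constant factor in this regime.

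### C. Trade-offs

The gradient method used for comparison in [1] also trades bias against delay, but with a worse exponent. Consider $x^+=Wx-s\nabla f(x)$ on rings, with Metropolis weights $1/3$ and $KV\le C$. Put $b=s\mu$. We may assume $b\le2/3$, since larger steps diverge on even rings.

For $0<\theta<\pi$ and $\sigma=1-\cos\theta$, the static gradients $\mu y+C\sqrt{2\sigma}\cos(\theta i)$ admit a flow of norm $C$. As $2\sigma/3\to b$, their limiting error tends to $(C/\mu)\sqrt{3b/8}$. If $Kb\le1/2$, identical gradients equal to $\mu y-kV/2$ near $t_k$ give a limiting error of at least $V/(4\mu Kb)$.

Use the first bound if $Kb>1/2$. Otherwise take the geometric mean of the two bounds, with weights $2/3$ and $1/3$. For every step-size this gives

$$\sup_N\mathcal E\ge\frac{2}{5\mu}\Big(\frac{C^2V}{K}\Big)^{1/3}.$$

## IV. Comparison with Exact Methods

From now on the graph is a ring, $L>\mu$, and $h=(\mu+L)/2$. We call costs *stepwise* if they are constant in time near every $t_k$. Given an input $c=(c_{i,k})_{k\ge0}$, the *reference gradients* are $hy+c_{i,k}$.

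**Definition 1.** A method is *linear* if there are an integer $J\ge1$ and finitely supported kernels $g^q_m:\mathbb Z\to\mathbb R$, for $0\le q\le J$ and $m\ge0$, which do not depend on $N$ and have the following property. Put

$$y^q_{i,k}[c]=\sum_{m=0}^k\sum_{j\in\mathbb Z}g^q_m(j)\,c_{i-j,k-m}.\tag{8}$$

Suppose that stepwise costs satisfy Assumption 1, and that every $\nabla f_i(\cdot;t_k)$ equals the reference gradient near the *query points* $y^1_{i,k}[c],\dots,y^J_{i,k}[c]$. Then the output is $x_{i,k}=y^0_{i,k}[c]$.

The method is *exact* if, on every ring and for every time-constant input, all the $y^q_{i,k}$ converge to the minimizer $-\sum_jc_j/(hN)$.

Linearity holds for any method that starts from zero and combines gradient, proximal or conjugate-gradient evaluations $\nabla f_i^\star$ with fixed coefficients, the same at every node. It permits unlimited memory, any fixed number of queries and messages per period, and Taylor prediction. ADMM, dual decomposition, EXTRA and gradient tracking are linear, and they are exact whenever their parameters make them converge on all rings.

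The next lemma shows that such a method cannot detect the multiplier bound from small inputs.

**Lemma 3.** For every exact linear method there are $\eta>0$ and integers $Q,\bar k$ with the following property. Let $N\ge Q$, and let $u$ be an input with $|u_{i,k}|\le\eta$ that vanishes for $k<\bar k$. Then there is an input $v$ such that each of $y^0[v+u]$ and $y^0[v-u]$ is the output on some costs that satisfy Assumption 1 and have $x^*\equiv0$.

*Proof.* See Appendix A. $\blacksquare$

**Proposition 3 (Exact linear methods).** For every exact linear method, and all $L>\mu$ and $C,C_0,T_s>0$, the worst-case error on the ring tends to infinity with $N$. This remains true when the costs are required to have $x^*\equiv0$.

*Proof.* Let

$$S_\theta(k)=\sum_{m\le k}\sum_jg^0_m(j)\exp(-\sqrt{-1}\,\theta j).$$

For each $k$ this is continuous in $\theta$. Exactness gives $S_0(k)\to-1/h$. It also gives $S_\theta(k)\to0$ for every $\theta\in(0,\pi)$ that is a rational multiple of $2\pi$.

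Fix $M$, and choose $k_0$ such that $|S_0(k)|>3/(4h)$ for $k\ge k_0$. Inductively choose rational multiples $\pi>\theta_1>\dots>\theta_M>0$ of $2\pi$, and times $k_0<k_1<\dots<k_M$, with

$$|S_{\theta_j}(k_{j-1})|>\frac3{4h},\qquad|S_{\theta_j}(k_j)|<\frac1{4h}.$$

The inequalities are strict. For all large $N$ we can therefore replace the $\theta_j$ by distinct multiples of $2\pi/N$ in $(0,\pi)$.

Given a time $T$, consider the finite input $u_{i,T-m}=\eta\cos(\theta_ji)$ for $k_{j-1}<m\le k_j$. Its response at time $T$ is

$$\eta\sum_{j=1}^M\operatorname{Re}\Big[\big(S_{\theta_j}(k_j)-S_{\theta_j}(k_{j-1})\big)e_{\theta_j}\Big].$$

The terms are orthogonal, so the norm of the sum is at least $\eta\sqrt M/(3h)$.

Repeat this input on infinitely many disjoint intervals after $\bar k$. At each repetition choose its sign so that the total response, including that of earlier repetitions, still has at least this norm. The triangle inequality guarantees that one sign works.

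Now apply Lemma 3 to the resulting input $u$. Since $y^0[v+u]-y^0[v-u]=2y^0[u]$, one of the two problems has asymptotic error at least $\eta\sqrt M/(3h)$. The number $M$ is arbitrary. $\blacksquare$

Proposition 3 gives no rate, and it keeps the parameters fixed as $N$ grows. For ADMM we remove both restrictions. Set $\epsilon=0$ in (4), and relax its last step to

$$z^+=(1-\alpha)z+\alpha P(z-2w),\qquad0<\alpha\le1.\tag{9}$$

The choice $\alpha=1/2$ is the classical ADMM, and $\alpha=1$ is the method of [1] without regularization.

**Proposition 4 (Unregularized ADMM).** Let $L>\mu$. There is $\gamma>0$, depending only on $L/\mu$, and there are $c,N_0>0$, depending only on $\mu,L,C,V,K$, such that

$$\mathcal E\ge cN^\gamma$$

on every ring with $N\ge N_0$, for all $\rho>0$, all $\alpha\in(0,1]$ and every split $K=N_C+N_P$.

*Proof.* See Appendices B and C. $\blacksquare$

**Remark 2.** These are worst-case statements about recurring peaks of the error. They do not concern its time average, or exact methods that adapt nonlinearly to the data. The exponent $\gamma$ produced by the proof is very small, and we have not determined its best value.

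## V. Conclusions

We have determined, within a factor 14, the best size-independent tracking error under fast sampling. The three methods compared numerically in [1] are strictly ordered by this criterion. The dual-regularized ADMM has the optimal error, of order $T_s^{1/2}$. The gradient method has error at least of order $T_s^{1/3}$. Dual decomposition, like every exact linear method, has no finite guarantee.

## Appendix

We specify costs only at the sampling times. Between them we take convex combinations, with a smooth weight that is constant near each $t_k$ and has slope at most $2/T_s$. The drift bound then holds if consecutive gradients differ by at most $V/2$, uniformly in $y$. If all sampled problems have $x^*=0$ and a flow of norm at most $C$, so do the interpolated ones.

### A. Proof of Lemma 3

We use $v$ to keep some nodes from querying near zero, and then alter their costs near zero.

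*Choice of $v$.* By exactness, for each $q\ge1$ there is a least $m_q$ with $g^q_{m_q}\ne0$. Put $\bar k=\max_qm_q$. Choose a finitely supported $p:\mathbb Z\to[-1,1]$ with zero sum such that

$$b_q:=\sum_jg^q_{m_q}(j)p(-j)\ne0\qquad(q=1,\dots,J).$$

This is possible because each $b_q$ is a nonzero linear functional on the finitely supported zero-sum sequences. Let $[-R,R]$ contain the supports of $p$ and of these $J$ kernels. Set

$$Q=2R+1,\qquad D=\min\Big\{\frac C{6Q},\frac V8\Big\},$$

$$r=\frac{D\min_q|b_q|}{8J},\qquad\eta=\min\Big\{\frac D{2Q+1},\frac{(L-\mu)r}{8Q}\Big\}.$$

Split the ring into arcs of between $Q$ and $2Q$ nodes. In each arc $B$, select a center $i_B$ at distance at least $R$ from both ends. For $i\in B$, put $v_{i,k}=a_{B,k}\,p(i-i_B)$, where the numbers $a_{B,k}\in[-D,D]$ are chosen successively in $k$.

The query $y^q_{i_B,k+m_q}[v\pm u]$ equals $b_qa_{B,k}$ plus a term that is already determined. For each $q$ and each sign, the values of $a_{B,k}$ that give it modulus less than $2r$ form an interval of length at most $D/(2J)$. These $2J$ intervals cannot cover $[-D,D]$. We can therefore arrange that, for both signs, all queries of the centers at times $k\ge\bar k$ have modulus at least $2r$.

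*Choice of the costs.* Let $c=v\pm u$. Take a smooth $\psi$ supported in $[-1,1]$, with $\psi(0)=1$, $0\le\psi\le1$ and $|\psi'|\le2$. Give the center of $B$ the gradient

$$hy+c_{i_B,k}-\Big(\sum_{i\in B}c_{i,k}\Big)\psi(y/r),$$

and give every other node its reference gradient.

The sum over $B$ has modulus at most $2Q\eta$, and it vanishes whenever $u_{\cdot,k}=0$. Hence the gradients agree with the reference ones near all queries, and the output is $y^0[c]$.

The slopes lie in $[\mu,L]$, because $4Q\eta/r\le(L-\mu)/2$. Every gradient is within $2D$ of $hy$, so consecutive gradients differ by at most $4D\le V/2$. The gradients at zero sum to zero on each arc, so $x^*=0$. Their partial sums along the arcs form a flow with entries at most $4QD$, and thus $\|w^*\|\le4\sqrt2\,QD\le C$. $\blacksquare$

### B. ADMM on the ring

Number the correction and prediction iterations consecutively by $\ell$. Suppose that the gradient used at iteration $\ell$ has the value $hx_i^\ell+c_i^\ell$. Put

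$$y_i=\frac{z_{i,i+1}+z_{i+1,i}}{2\rho},\qquad p_i=\frac{z_{i,i+1}-z_{i+1,i}}2.$$

Then the iteration (9) reads

$$(h+2\rho)x_i+c_i=\rho(y_i+y_{i-1})+p_i-p_{i-1},$$

$$y_i^+=(1-2\alpha)y_i+\alpha(x_i+x_{i+1}),\qquad p_i^+=p_i+\alpha\rho(x_{i+1}-x_i).$$

From the zero state we obtain $x=Gc$, where $G$ is a causal convolution in space and time. Let $\zeta$ be the time-shift variable, and put

$$s=\frac{\zeta-1}\alpha,\quad\sigma=1-\cos\theta,\quad\omega=\frac h{h+2\rho},\quad\tau=1-\omega,\quad\nu=\frac{\alpha\rho}h.$$

The transfer function at spatial frequency $\theta$ is

$$-\Big[h+\rho(2-\sigma)\frac s{s+2}+\rho\sigma\frac{s+2}s\Big]^{-1}=-\frac\omega h\,\frac{s(s+2)}{s^2+2(\omega+\tau\sigma)s+2\tau\sigma}.\tag{10}$$

For signals, write $\|x\|_2^2=\sum_\ell\|x^\ell\|^2$. If $|\zeta|>1$, then $|1+s|>1$, and so $\operatorname{Re}\frac s{s+2}>0$. Thus (10) has modulus at most $1/h$ outside the unit disc. Consequently $\|Gc\|_2\le\|c\|_2/h$, and every impulse response $G_\theta(\ell)$ decays exponentially.

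At $\theta=0$ the step response is

$$-\frac1h\big(1-\tau(1-2\alpha\omega)^\ell\big),\tag{11}$$

whose modulus is at least $\omega/h$.

**Lemma 4.** For $0<\theta\le\omega/4$ and $\ell\ge1$,

$$G_\theta(\ell)=b_\theta(1-\lambda_\theta)\lambda_\theta^{\ell-1}+\tilde G_\theta(\ell),$$

where $\frac12\le\lambda_\theta<1$ and

$$\tfrac12\le hb_\theta\le2,\qquad\tfrac12\le\frac{1-\lambda_\theta}{\nu\theta^2}\le2,\qquad\sum_{\ell>T}|\tilde G_\theta(\ell)|\le\frac2h\exp(-\nu\omega^2T).$$

*Proof.* Write the denominator in (10) as $(s+s_1)(s+s_2)$. Since $0.49\,\theta^2\le\sigma\le\theta^2/2$, we have $2\omega\le s_1+s_2\le2.07\omega$ and $s_1s_2=2\tau\sigma\le\omega^2/16$. The roots are therefore real, with

$$1.96\,\omega\le s_2\le2.07\,\omega,\qquad0<s_1\le\omega/31.$$

Partial fractions give $\lambda_\theta=1-\alpha s_1$ and

$$b_\theta=\frac{\omega(2-s_1)}{h(s_2-s_1)},\qquad\tilde G_\theta(\ell)=-\frac{\alpha\omega s_2(2-s_2)}{h(s_2-s_1)}(1-\alpha s_2)^{\ell-1}.$$

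The bounds on $b_\theta$ and $\lambda_\theta$ follow from $s_1=2\tau\sigma/s_2$ and $\tau/\omega=2\rho/h$. Also $2-s_2\ge2\tau(1-\sigma)\ge1.9\tau$, so

$$1-|1-\alpha s_2|\ge\tfrac12\alpha s_2(2-s_2)\ge\alpha\omega\tau\ge\nu\omega^2.$$

Summing the geometric series gives the tail bound. $\blacksquare$

### C. Proof of Proposition 4

We use a number $0<a\le\min\{1/2,(L-\mu)/(2h)\}$, an integer $\Lambda\ge2$ and an exponent $0<\gamma\le1/10$. They are fixed in Step 5 and depend only on $L/\mu$. Throughout, $N$ is large, and all constants and thresholds are independent of $\rho$ and $\alpha$.

*Step 1: large penalties.* Suppose that $\omega\le N^{-\gamma}$. Give all nodes the gradient $hy-kV/2$ at $t_k$, so that $w^*=0$. By (11), the output error converges to

$$\frac V{2h}\,\frac{\tau(1-2\alpha\omega)^{N_C-1}}{1-(1-2\alpha\omega)^K}\ge\frac V{8hK\omega}\ge\frac{VN^\gamma}{8hK}.$$

We may therefore assume $\omega>N^{-\gamma}$, which implies $\nu\le N^\gamma$.

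*Step 2: the costs.* We construct a finite sequence of stages that forces one large error and can be repeated indefinitely. Before each repetition, keep all gradients equal to $hy$ until the remaining response $F_0$ to earlier inputs has $\|F_0\|_2\le D/h$. The constant $D$ is specified below. Then restart the index $\ell$ at the beginning of a period.

Put

$$m=\Big\lfloor\frac{\log N}{10\log\Lambda}\Big\rfloor,\qquad\theta_j=\frac{2\pi\Lambda^j}N\quad(0\le j\le m).$$

Then $\theta_m\le2\pi N^{-0.9}$, so Lemma 4 applies to all frequencies in $(0,2\theta_m]$.

Let $T_j$ be the least multiple of $K$ with $\nu\theta_j^2T_j\ge1$. For large $N$, also $\nu\theta_j^2T_j\le2$. Define $\ell_0=0$, $\ell_{j+1}=\ell_j+2T_j$ and $I_j=[\ell_j,\ell_j+T_j)$. Outside the intervals $I_j$, all gradients are $hy$.

On $I_0$, apply the construction of Appendix A to $u_i=\eta\cos(\theta_0i)$, and set $u=v=0$ elsewhere. The queries are the $N_C$ correction iterates. Their kernels $g_0^q$ are supported in $[-K,K]$, and by (11) their sums have modulus at least $\omega/h$. Hence $\bar k=0$, and we can take $p=1$ on $[-K,K]$ and $p=-1$ on $[K+1,3K+1]$.

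It follows that $Q$ and $D$ depend only on $K,C,V$, and that $\eta\ge c'\omega$ for a constant $c'>0$. The response $F_0$ is included in the term that is already determined when $v$ is chosen.

On $I_j$, for $j\ge1$, use the gradients

$$hy+ah\,\chi_j(\ell)\cos(\theta_ji+\varphi_j)\,\varsigma(y),\qquad\chi_j(\ell)=\sin\Big(\frac{\pi K}{T_j}\Big\lfloor\frac{\ell-\ell_j}K\Big\rfloor\Big).$$

The phases $\varphi_j$ are chosen later. With $Y=VT_m/(13hK)$, the function $\varsigma$ is smooth, equals $y$ on $[-Y,Y]$, and satisfies $0\le\varsigma'\le1$ and $|\varsigma|\le2Y$.

These gradients are constant within each period and have slopes in $[\mu,L]$. They vanish at zero, so $x^*=0$ and $w^*=0$. Between periods they change by at most $2ahY\pi K/T_m\le V/2$. Thus Assumption 1 holds.

*Step 3: the run is linear.* Let $M_j$ be multiplication by $ah\chi_j(\ell)\cos(\theta_ji+\varphi_j)$ on $I_j$, and by zero elsewhere. Put $M=\sum_{j\ge1}M_j$. The operator $GM$ has norm at most $a\le1/2$, so we can define

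$$x=(I-GM)^{-1}\big(F_0+G(v\pm u)\big).\tag{12}$$

Every entry of $x$ has modulus at most $\sqrt N\|x\|_2\le6D\sqrt{NT_0}/h$. This is less than $Y$, because

$$\sqrt{NT_0}/T_m=O(\sqrt\nu\,N^{-0.3})\to0.$$

Each cost is therefore the intended quadratic near the correction iterates, and its Taylor prediction is that same quadratic. The local minimizers are unique, so induction on $\ell$ shows that (12) is the actual run.

Since the sign is free, it suffices to show that $F=(I-GM)^{-1}Gu$ is large at some output iteration.

*Step 4: averaging over the phases.* Causality gives $M_jGM_{j'}=0$ for $j<j'$. Hence

$$(I-GM)^{-1}=R_m\cdots R_1,\qquad R_j=(I-GM_j)^{-1}.$$

Let $R_{j,q}$ be the $q$-th Fourier coefficient of $R_j$ as a function of $\varphi_j$. It has norm at most 2. By the Neumann series, it shifts spatial frequencies by $q\theta_j$.

Let $\mathcal O$ be the restriction to the $T_m/K$ output iterations in $[\ell_{m+1},\ell_{m+1}+T_m)$. For independent uniform phases, Parseval's identity gives

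$$\mathbb E\|\mathcal OF\|_2^2\ge\frac{\eta^2}4\sum_{q\in\{0,1\}^m}\big\|\mathcal OR_{m,q_m}\cdots R_{1,q_1}G(1_{I_0}e_{\theta_0})\big\|_2^2.\tag{13}$$

Here we dropped the other indices $q\in\mathbb Z^m$. We also dropped the component of $u$ at frequency $-\theta_0$, whose contribution for each $q$ is orthogonal to the one retained.

*Step 5: the gain of one stage.* Let $E_{j,\xi}$ be the signal equal to $\lambda_\xi^{\ell-\ell_j}e_\xi$ for $\ell\ge\ell_j$, and zero before. Let $\mathcal T_j$ be the restriction to $\ell\ge\ell_j$. The operator $R_j$ fixes signals supported before $\ell_j$, so $\mathcal T_{j+1}R_j=\mathcal T_{j+1}R_j\mathcal T_j$.

We claim that there is $\Gamma>1$ such that, for $0<\xi\le2\theta_{j-1}$ and $q\in\{0,1\}$,

$$\mathcal T_{j+1}R_{j,q}E_{j,\xi}=\kappa_qE_{j+1,\xi+q\theta_j}+O\big(e^{-N}\sqrt{T_0}\big)\tag{14}$$

in the norm $\|\cdot\|_2$. The scalars $\kappa_q=\kappa_q(j,\xi)$ satisfy $|\kappa_q|\le2$ and $|\kappa_0|^2+|\kappa_1|^2\ge\Gamma$.

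To prove this, write $E=E_{j,\xi}$ and $c=M_jR_jE$. Then $R_jE=E+Gc$ and $c=M_jE+M_jGc$, so

$$\|c\|_2\le2ah\sqrt{T_j},\qquad\|c-M_jE\|_2\le2a^2h\sqrt{T_j}.$$

The $q$-th Fourier coefficient of $c$ in $\varphi_j$ has the form $\hat c_q(\ell)e_{\xi'}$, where $\xi'=\xi+q\theta_j$. It is supported in $I_j$. By the Cauchy–Schwarz inequality,

$$\sum_{\ell\in I_j}\Big|\hat c_q(\ell)-q\,\frac{ah}2\chi_j(\ell)\lambda_\xi^{\ell-\ell_j}\Big|\le2a^2hT_j.\tag{15}$$

All delays from $I_j$ to times $\ell\ge\ell_{j+1}$ exceed $T_j$. Moreover $\nu\omega^2T_j\ge(\omega/\theta_m)^2\ge N$. Lemma 4 and Young's inequality thus give (14), with

$$\kappa_q=(1-q)\lambda_\xi^{2T_j}+b_{\xi'}(1-\lambda_{\xi'})\sum_{\ell\in I_j}\lambda_{\xi'}^{\ell_{j+1}-1-\ell}\,\hat c_q(\ell).$$

For $q=0$ we have $T_j(1-\lambda_\xi)\le16/\Lambda^2$. By (15), $|\kappa_0-1|\le48/\Lambda^2$.

For $q=1$ we have $\frac12\le T_j(1-\lambda_{\xi'})\le16$. All the powers of $\lambda_\xi$ and $\lambda_{\xi'}$ that occur are therefore bounded below by a positive absolute constant. Also $\sum_{I_j}\chi_j\ge T_j/2$. The explicit term in (15) consequently contributes between $2c_1a$ and $16a$ to $\kappa_1$, for an absolute constant $c_1\in(0,1)$. The remainder contributes at most $64a^2$ in modulus.

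Take $a=\min\{c_1/64,(L-\mu)/(2h)\}$, so that $c_1a\le|\kappa_1|\le2$. Then take $\Lambda$ with $96/\Lambda^2\le(c_1a)^2/2$. The claim follows with $\Gamma=1+(c_1a)^2/2$. Finally, set

$$\gamma=\frac{\log\Gamma}{40\log\Lambda}.$$

*Step 6: conclusion.* Lemma 4 also gives

$$\mathcal T_1G(1_{I_0}e_{\theta_0})=b_{\theta_0}\lambda_{\theta_0}^{T_0}\big(1-\lambda_{\theta_0}^{T_0}\big)E_{1,\theta_0}+O\big(e^{-N}\sqrt{T_0}\big).$$

The coefficient lies between two positive absolute multiples of $1/h$.

For every $q\in\{0,1\}^m$, the frequency entering stage $j$ is at most $\theta_0+\dots+\theta_{j-1}\le2\theta_{j-1}$. We can thus apply (14) at every stage. The accumulated remainder in each term of (13) is $O((m+1)2^me^{-N}\sqrt{T_0})$. Since $2^m$ and $T_0/T_m$ are bounded by powers of $N$, these remainders are negligible.

Summing successively over $q_m,\dots,q_1$ shows that the squared moduli of the products of the $\kappa$'s add up to at least $\Gamma^m$. On the iterations selected by $\mathcal O$, each $E_{m+1,\xi}$ with $\xi\le2\theta_m$ has norm bounded below by an absolute constant. Therefore, for a constant $c''>0$,

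$$\Big(\frac K{T_m}\,\mathbb E\|\mathcal OF\|_2^2\Big)^{1/2}\ge c''\eta\,\Gamma^{m/2}\ge c''c'\,\Gamma^{-1/2}N^{-\gamma}N^{2\gamma}.$$

Some choice of phases and sign thus produces an output with error at least $cN^\gamma$. Repeating the construction gives infinitely many such outputs. $\blacksquare$

## References

[1] N. Bastianello, A. Simonetto and R. Carli, "Distributed prediction-correction ADMM for time-varying convex optimization," arXiv:2009.08335, 2020.

[2] Q. Ling and A. Ribeiro, "Decentralized dynamic optimization through the alternating direction method of multipliers," *IEEE Trans. Signal Process.*, vol. 62, 2014.

[3] M. Maros and J. Jaldén, "On decentralized tracking with ADMM for problems with time-varying curvature," arXiv:1903.06492, 2019.

[4] K. Yuan, W. Xu and Q. Ling, "Can primal methods outperform primal-dual methods in decentralized dynamic optimization?" arXiv:2003.00816, 2020.

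[5] M. F. Ul Abrar, N. Michelusi and E. G. Larsson, "Distributed optimization with streaming data: A temporal weighting perspective," arXiv:2608.09565, 2026.

[6] Y. Zhang, E. Dall'Anese and M. Hong, "Online proximal-ADMM for time-varying constrained convex optimization," arXiv:2005.03267, 2020.

[7] B. Bamieh, M. R. Jovanović, P. Mitra and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," arXiv:1112.4011, 2011.

[8] E. Tegling, P. Mitra, H. Sandberg and B. Bamieh, "On fundamental limitations of dynamic feedback control in regular large-scale networks," arXiv:1710.02880, 2017.

[9] B. Jacob, F. Schwenninger and J. Wintermayr, "A refinement of Baillon's theorem on maximal regularity," arXiv:2008.00459, 2020.

[10] E. B. Fabes and C. E. Kenig, "Examples of singular parabolic measures and singular transition probability densities," *Duke Math. J.*, vol. 48, pp. 845–856, 1981.

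[11] S. Bechtel, C. Mooney and M. Veraar, "Counterexamples to maximal regularity for operators in divergence form," arXiv:2401.05550, 2024.

[12] P. Giselsson and S. Boyd, "Linear convergence and metric selection for Douglas–Rachford splitting and ADMM," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[13] J. Koshal, A. Nedić and U. V. Shanbhag, "Multiuser optimization: Distributed algorithms and error analysis," *SIAM J. Optim.*, vol. 21, 2011.

[14] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *Proc. ICML*, 2017.
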